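# OPTIMAL TRAJECTORIES IN $L^1$ UNDER COMMON NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Mean Field Game with jumps, agents pay a fixed price for each move, and their density minimizes an $L^1$ length plus a congestion cost. Dumas and Santambrogio proved that this density is regular in time in a deterministic environment. We ask whether it can jump when the potential is progressively revealed by a Brownian common noise. We take a uniformly convex congestion cost, no terminal cost, a continuous initial density, and a bounded continuous potential with a deterministic modulus of continuity in space. We prove that the density is almost surely continuous in time and space, after a possible initial jump, provided that the noise received during a time $h$ contributes $O(h)$ to the conditional variance of the future potential. No Markov or semimartingale structure is needed. The density is that of a Nash equilibrium in which, after time $0$, no positive fraction of the agents ever moves at once. Continuity can fail if $O(h)$ is relaxed to $O(h|\log h|^6)$, even for potentials which are smooth in time. It can also fail if agents pay for the distance they cover instead of the number of their moves.

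## 1. Introduction

This paper is about the possibility of mass migrations in a population whose members move by jumps and all react to the same news.

Mean Field Games [13, 15] describe equilibria among a continuum of agents who interact through their distribution. In the model of Dumas and Santambrogio [8], designed with the housing market in mind, an agent follows a piecewise constant path in a set $\Omega$. She pays $2\lambda$ for each move, and a rent $V_t(x)+f'(\rho_t(x))$ which increases with the density $\rho_t$. The associated variational problem is
$$\min_\rho\ \int_0^T e^{-rt}\int_\Omega\big(\lambda|\dot\rho|+V_t\rho_t+f(\rho_t)\big)\,dx\,dt .$$
The main conclusion of [8] is that discontinuous individual behavior adds up to a regular evolution. If $f$ is uniformly convex and $V$ is Lipschitz in time with values in $L^2$, then so is $\rho$. Moreover, under suitable boundary conditions, $\rho$ inherits the spatial modulus of continuity of the data. Non-variational interactions were added in [9], and impulse control games with independent noises are studied in [3].

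In [8, 9] the future of $V$ is known. We consider the case where $V$ is random and everybody discovers it at the same time. This is a game with common noise (see [4, 5] for agents with continuous trajectories), and we minimize the expected cost among adapted curves.

Uncertainty creates a reason for agents to synchronize. Someone who would gain from moving now may prefer to wait for information, and many people may stop waiting together. This does happen: we give an example where all time derivatives of $V$ have deterministic bounds and yet $\rho$ jumps. Thus the regularity of the paths of $V$, which governs the deterministic theory, does not settle the question.

We show that what matters is the speed at which information arrives. Our hypothesis, (A3) below, says that forgetting the noise received during a time $h$ changes the future potential by $O(h)$ in conditional mean square. We also assume uniform convexity of $f$, no terminal cost, a continuous initial density, and a bounded continuous $V$ with a deterministic modulus in space. The main result, Theorem 5.1, is that $\rho$ is then almost surely continuous on $[0,T)\times\Omega$. The potential may be driven by a fractional Brownian motion of any Hurst index. We do not obtain a modulus of continuity in time. A Lipschitz bound should not be expected, since optimal controls are already local times in the simplest follower problems [2].

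Our problem is an infinite-dimensional singular control problem, and excluding jumps is a classical difficulty in that theory. Soner and Shreve [17] obtained a continuous optimal process for planar Brownian motion through the regularity of a free boundary. Kruk [14] and Dianetti and Ferrari [7] characterize optimal controls in higher dimension by modified Skorokhod problems, which allow jumps; see also [6] for the regularity of value functions. In infinite dimension, [11, 12] give optimality conditions and regularity of the value function. I know of no earlier continuity theorem in the present non-Markovian, infinite-dimensional setting. It cannot follow from a principle valid for all norms, since we show that it is false for the Euclidean length in $\mathbb R^2$.

Section 2 sets up the problem. Section 3 extends the spatial estimate of [8], which confines $\rho$ to a compact set of continuous functions. In Section 4 we bound the quadratic variation of two martingales, by an argument in the spirit of the Efron–Stein inequality [10].

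Section 5 proves the main theorem. The bounds of Section 4 imply that, shortly before a jump, long waits contribute little to the expected waiting time. The geometry of $L^1$ then makes it profitable to perform about half of the jump in advance.

Section 6 shows that $\rho$ is the density of a Nash equilibrium without simultaneous moves at positive times. Finally, Section 7 gives two counterexamples. The first shows that (A3) is sharp up to a power of the logarithm. The second shows that the $L^1$ distance cannot be replaced by $W_1$.

## 2. The variational problem

Let $W$ be a finite or countable family of independent Brownian motions, and let $\mathcal F_0$ be a $\sigma$-field independent of $W$. Let $(\mathcal F_t)$ be the augmented filtration they generate. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, also when $t$ is a stopping time. Every martingale of this filtration has a continuous version, which we always use. For $t<t'$, the $\sigma$-field
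$$\mathcal G_{t,t'}:=\mathcal F_t\vee\sigma(W_s-W_{t'}:\ s\ge t')$$
contains everything except the noise received between $t$ and $t'$.

Fix $\lambda>0$, $T\in(0,\infty]$ and $r\geq0$, with $r>0$ if $T=\infty$. Let $\mu$ be the finite measure $e^{-rt}dt$ on $[0,T)$. The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$. Our assumptions are the following.

**(A1)** $(\Omega,d)$ is a compact metric space with a probability measure $dx$ of full support, and $f\in C^2([0,\infty))$ satisfies $f''\ge c_0>0$.

**(A2)** $m_0$ is a probability density, and $V$ is a bounded adapted process with continuous paths in $C(\Omega)$. For a deterministic modulus of continuity $\omega$,
$$|m_0(x)-m_0(y)|\le\omega(d(x,y)),\qquad |V_t(x)-V_t(y)|\le c_0\,\omega(d(x,y)).$$

**(A3)** There is a constant $K$ such that, for all $0\le t<t'<T$, almost surely,
$$\mathbb E_t\int_{t'}^T\big\|V_s-\mathbb E[V_s\mid\mathcal G_{t,t'}]\big\|^2\,d\mu(s)\le K^2(t'-t).$$

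**Example 2.1.** Let $V_t(x)=v(t,x,Z_t)$, where $v$ is bounded, continuous, and Lipschitz in $(x,z)$ uniformly in $t$. Since $\mathcal F_t\subset\mathcal G_{t,t'}$, the left side of (A3) is at most $C\,\mathbb E_t\int_{t'}^T|Z_s-Z'_s|^2d\mu$ for any $\mathcal G_{t,t'}$-measurable process $Z'$. We construct $Z'$ by switching off the noise on $(t,t']$. This gives (A3) in the following cases.

(a) $Z_s=z_s+\int_0^sk(s,u)\,dW_u$ has continuous paths, $z$ is $\mathcal F_0$-measurable, and the deterministic kernel satisfies $\sup_u\int_u^T|k(s,u)|^2d\mu(s)<\infty$. Indeed, $\mathbb E_t|Z_s-Z'_s|^2=\int_t^{t'}|k(s,u)|^2du$. This includes $W_{s\wedge1}$. It also includes fractional Brownian motion of any index $H\in(0,1)$, whose moving average representation has $k(s,u)=c_H(s-u)^{H-1/2}$.

(b) $T<\infty$ and $Z$ solves a stochastic differential equation whose coefficients are bounded, measurable in time, and uniformly Lipschitz in the state. Here the estimate follows from Gronwall's lemma. The volatility may be degenerate.

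A curve $\eta$ is *admissible* if it is adapted, takes values in the probability densities, and has right-continuous paths of locally bounded variation in $L^1(\Omega)$ on $[0,T)$. We set $\eta_t=m_0$ for $t<0$. The variation measure $|\dot\eta|$ in $L^1$ therefore includes a possible jump at time $0$. Put
$$A_t(\eta):=\lambda\int_{[0,t]}e^{-rs}\,d|\dot\eta|(s),\qquad F_U(m):=\int_\Omega\big(Um+f(m)\big)\,dx .$$
We write $F_t$ for $F_{V_t}$, and $A_T$ for the limit of $A_t$ as $t\uparrow T$. The problem is
$$\min\Big\{J(\eta):=\mathbb E\Big[A_T(\eta)+\int_0^TF_t(\eta_t)\,d\mu\Big]\ :\ \eta\text{ admissible}\Big\}.\tag{1}$$

**Lemma 2.2.** *Assume (A1) and (A2). Let $\mathcal A$ be a convex set of admissible curves on which $J\not\equiv+\infty$. Suppose that $\mathcal A$ is closed, among admissible curves, for convergence in $L^2(\mathbb P\otimes\mu\otimes dx)$. Then $J$ has a unique minimizer $\rho$ in $\mathcal A$, and*
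$$J(\eta)\ge J(\rho)+\frac{c_0}2\,\mathbb E\int_0^T\|\eta_t-\rho_t\|^2d\mu\qquad\text{for all }\eta\in\mathcal A.\tag{2}$$

*Proof.* The functional is bounded below and $c_0$-convex for the norm in (2). A minimizing sequence $\rho^n$ is therefore Cauchy, and a subsequence converges in $L^2(\Omega)$, $\mathbb P\otimes\mu$-a.e. By Fatou's lemma, $\liminf A_T(\rho^n)<\infty$ almost surely.

The essential variation on an open interval is lower semicontinuous under a.e. convergence. Hence the limit has a right-continuous representative $\rho$ of locally bounded variation. Its value $\rho_t$ is the limit of its averages over $[t,t+h]$, so it is adapted. Integrating the semicontinuity inequality over the sets $\{\zeta>y\}$ gives
$$\int\zeta\,dA(\rho)\le\liminf_n\int\zeta\,dA(\rho^n)\quad\text{a.s., for every continuous }\zeta\ge0.\tag{3}$$
Fatou's lemma now shows that $\rho$ is a minimizer. Finally, (2) follows from $J((1-s)\rho+s\eta)\ge J(\rho)$ and $c_0$-convexity, by letting $s\to0$. $\square$

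In Sections 3–6, $\rho$ denotes the solution of (1).

## 3. Regularity in space

Let $\mathcal C$ be the set of probability densities $m$ with $|m(x)-m(y)|\le\omega(d(x,y))$ for all $x,y$. It is convex and compact in $C(\Omega)$. The $L^1$, $L^2$ and uniform norms therefore induce the same topology on it.

The next result is the random counterpart of the estimates in [8, Section 5]. We replace the two-point maximum principle used there by a competitor, so that adaptedness causes no difficulty.

**Proposition 3.1.** *Under (A1) and (A2), almost surely $\rho_t\in\mathcal C$ for all $t$.*

*Proof.* Given a probability density $m$, define
$$s(x,y):=\operatorname{sign}(m(x)-m(y))\,\big(|m(x)-m(y)|-\omega(d(x,y))\big)_+,$$
$$a(x,y):=m(x)-\tfrac12s(x,y),\qquad \Pi m(x):=\int a(x,y)\,dy .$$
Then $\Pi m$ is a probability density and $\Pi m_0=m_0$.

The map $(m(x),m(y))\mapsto(a(x,y),a(y,x))$ preserves the sum of the coordinates and truncates their difference. Since $|u|+|v|=\max(|u+v|,|u-v|)$, it is $1$-Lipschitz for the $\ell^1$ norm. Integrating in $(x,y)$ shows that $\Pi$ is $1$-Lipschitz in $L^1$. Thus $\Pi\rho$ is admissible and $A_T(\Pi\rho)\le A_T(\rho)$.

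Suppose that $s=s(x,y)>0$. On $[0,s/2]$, the derivative of
$$z\mapsto f(m(x)-z)+f(m(y)+z)+z\,(V_t(y)-V_t(x))$$
is at most $-c_0(m(x)-m(y)-2z)+c_0\,\omega(d(x,y))=-c_0(s-2z)$. This function therefore decreases by at least $c_0s^2/4$. Symmetry and Jensen's inequality give
$$F_t(\Pi m)\le F_t(m)-\frac{c_0}8\iint s(x,y)^2\,dx\,dy .$$

By optimality, the function $s$ associated with $\rho_t$ vanishes a.e., for a.e. $t$, almost surely. At such times the averages of $\rho_t$ over small balls converge uniformly to a representative in $\mathcal C$. Right-continuity extends the conclusion to all $t$. $\square$

In particular, $\rho$ is right-continuous with left limits in $C(\Omega)$. Note also that $F_t$ is Lipschitz on $\mathcal C$ for the $L^1$ norm, with a deterministic constant $C_1$.

## 4. Two estimates on the arrival of information

We now transfer (A3) from the potential to the solution. The first estimate concerns the forecast of an occupation time. Its essential feature is that the bound vanishes with the forecast. The second concerns the forecast of the moving cost.

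**Proposition 4.1.** *Assume (A1)–(A3).*

*(i) Let $\bar t<T$ and let $\varphi:\mathcal C\to[0,1]$ be Lipschitz for the $L^2$ norm. There is a constant $\Lambda\ge1$ such that, for every $u\le\bar t$, the processes*
$$N_t:=\mathbb E_t\int_0^u\varphi(\rho_s)^2ds,\qquad\Theta_t:=N_t-\int_0^t\varphi(\rho_s)^2ds=\mathbb E_t\int_t^u\varphi(\rho_s)^2ds$$
*satisfy $d\langle N\rangle_t\le\Lambda\Theta_t\,dt$ on $[0,u]$.*

*(ii) Let $\zeta:[0,T)\to[0,1]$ be Lipschitz. The martingale $M_t:=\mathbb E_t\int\zeta\,dA(\rho)$ satisfies $d\langle M\rangle_t\le C\,dt$ for some constant $C$.*

*Proof.* We use the following fact twice. If $B$ is continuous, adapted and nondecreasing, $B_0=0$, and $\mathbb E_s(B_t-B_s)\le C(t-s)$ for dyadic $s<t$, then $dB\le C\,dt$. Indeed, $Ct-B_t$ is a continuous submartingale of finite variation, hence nondecreasing.

STEP 1. *Discretization.* Let $h=2^{-n}$ and $t_i=ih$, and write $\mathbb E_i$ for $\mathbb E_{t_i}$. Let $\rho^h$ minimize $J$ among the admissible $\mathcal C$-valued curves which are constant on each $[t_i,t_{i+1})$.

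The curve equal to $\rho_{t_i}$ on $[t_i,t_{i+1})$ is a competitor. Its moving cost is at most $A_T(\rho)$, and its expected running cost converges to that of $\rho$. Thus $J(\rho^h)\to J(\rho)$. By (2) and the Lipschitz continuity of $F_t$,
$$\mathbb E\int\|\rho^h_t-\rho_t\|^2d\mu\to0,\qquad\mathbb EA_T(\rho^h)\to\mathbb EA_T(\rho).\tag{4}$$

Set $\Gamma(\eta):=\int\zeta\,dA(\eta)$ and pass to a subsequence which converges a.e. Applying (3) to $\zeta$ and to $1-\zeta$, and using (4), we get $\liminf\Gamma(\rho^h)\ge\Gamma(\rho)$ a.s. and $\mathbb E\Gamma(\rho^h)\to\mathbb E\Gamma(\rho)$. As these variables are nonnegative,
$$\Gamma(\rho^h)\to\Gamma(\rho)\quad\text{in }L^1(\mathbb P).\tag{5}$$

STEP 2. *Forgetting one increment.* Fix $i$ with $t_{i+1}<T$. Put $\mathcal G=\mathcal G_{t_i,t_{i+1}}$ and $V'_s=\mathbb E[V_s\mid\mathcal G]$. Conditioning on $\mathcal G$ integrates out the noise on $(t_i,t_{i+1}]$, so it preserves adaptedness, and $V'$ satisfies (A2).

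Consider the discrete curves of Step 1 which coincide with $\rho^h$ on $[0,t_{i+1})$. Let $\xi$ be the minimizer in this class for the potential $V'$. The prescribed part of the curve is $\mathcal F_{t_i}$-measurable. Hence $\mathbb E[\xi\mid\mathcal G]$ belongs to the class, and by Jensen's inequality it costs no more than $\xi$. By uniqueness, $\xi$ is $\mathcal G$-measurable. Independence of increments then gives
$$\mathbb E_{i+1}Y=\mathbb E_iY\quad\text{for every integrable function $Y$ of }\xi.\tag{6}$$

On any event of $\mathcal F_{t_{i+1}}$ we may exchange two curves of the class. Thus (2) holds conditionally on $\mathcal F_{t_{i+1}}$, both for $(\rho^h,V)$ and for $(\xi,V')$. Add these two inequalities. With $D_i^2:=\mathbb E_{i+1}\int\|\rho^h_s-\xi_s\|^2d\mu$, we obtain
$$c_0D_i^2\le\mathbb E_{i+1}\int_{t_{i+1}}^T\langle V_s-V'_s,\xi_s-\rho^h_s\rangle\,d\mu .$$
By the Cauchy–Schwarz inequality and (A3),
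$$\mathbb E_iD_i^2\le K^2h/c_0^2.\tag{7}$$

STEP 3. *Proof of (i).* Define $N^h,\Theta^h$ as $N,\Theta$, with $\rho^h$ in place of $\rho$. For $t_{i+1}\le u$, put $\Delta_i=N^h_{t_{i+1}}-N^h_{t_i}$ and
$$X:=\Big(\mathbb E_{i+1}\int_{t_i}^u\varphi(\rho^h_s)^2ds\Big)^{1/2},\qquad X':=\Big(\mathbb E_{i+1}\int_{t_i}^u\varphi(\xi_s)^2ds\Big)^{1/2}.$$
Then $X^2=\Theta^h_{t_i}+\Delta_i$ and $\mathbb E_iX^2=\Theta^h_{t_i}$. By (6), $X'$ is $\mathcal F_{t_i}$-measurable. With $k=e^{r\bar t/2}\operatorname{Lip}\varphi$, the triangle inequality gives
$$|X-X'|\le kD_i,\qquad\big|(\Theta^h_{t_i})^{1/2}-X'\big|\le k\,(\mathbb E_iD_i^2)^{1/2}.$$
Hence $\mathbb E_i\big(X-(\Theta^h_{t_i})^{1/2}\big)^2\le4k^2K^2h/c_0^2$. Also, $\big(X+(\Theta^h_{t_i})^{1/2}\big)^2\le4(\Theta^h_{t_i}+|\Delta_i|)$. For every $a>0$ it follows that
$$\mathbb E_i\frac{\Delta_i^2}{a+\Theta^h_{t_i}+|\Delta_i|}\le\Lambda h,\qquad\Lambda:=1+16k^2K^2/c_0^2.\tag{8}$$

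By (4), $N^h_u\to N_u$ in $L^2(\mathbb P)$. Orthogonality of martingale increments gives $\mathbb E\sum_i(\Delta_i-N_{t_{i+1}}+N_{t_i})^2\to0$. Doob's inequality and (4) give $N^h\to N$ and $\Theta^h\to\Theta$ uniformly, in probability. Since $N$ is continuous, $\max_i|\Delta_i|\to0$ in probability.

Fix dyadic $s<t\le u$. The sum of the fractions in (8) over $s\le t_i<t$ therefore converges in probability to $\int_s^td\langle N\rangle/(a+\Theta)$. By Fatou's lemma,
$$\mathbb E_s\int_s^t\frac{d\langle N\rangle}{a+\Theta}\le\Lambda(t-s).$$
The initial fact yields $d\langle N\rangle\le\Lambda(a+\Theta)\,dt$, and we let $a\to0$.

STEP 4. *Proof of (ii).* Use the subscript $j$ for values at time $t_j$. The curve $\eta_j:=(1-\zeta_j)\rho^h_j+\zeta_j\xi_j$ belongs to the class of Step 2, and
$$\eta_j-\eta_{j-1}=(1-\zeta_j)(\rho^h_j-\rho^h_{j-1})+\zeta_j(\xi_j-\xi_{j-1})+(\zeta_j-\zeta_{j-1})(\xi_{j-1}-\rho^h_{j-1}).$$
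Consequently
$$A_T(\eta)\le A_T(\rho^h)+\Gamma(\xi)-\Gamma(\rho^h)+\lambda\operatorname{Lip}\zeta\int\|\xi_s-\rho^h_s\|\,d\mu .$$
The running costs of $\eta$ and $\rho^h$ differ by at most $C_1\int\|\xi_s-\rho^h_s\|\,d\mu$. Conditional optimality of $\rho^h$ gives $\mathbb E_{i+1}[\Gamma(\rho^h)-\Gamma(\xi)]\le CD_i$. Exchanging the roles of $(\rho^h,V)$ and $(\xi,V')$, we obtain
$$|\mathbb E_{i+1}\Gamma(\rho^h)-\mathbb E_{i+1}\Gamma(\xi)|\le CD_i .$$

By (6) and (7), the martingale $M^h_t=\mathbb E_t\Gamma(\rho^h)$ satisfies $\mathbb E_i(M^h_{t_{i+1}}-M^h_{t_i})^2\le Ch$. We sum over $i$ and use (5) and Fatou's lemma. This gives $\mathbb E_s(M_t-M_s)^2\le C(t-s)$ for dyadic $s<t<T$, and the initial fact concludes the proof. $\square$

## 5. Continuity in time in the $L^1$ setting

**Theorem 5.1.** *Under (A1)–(A3), the solution $(t,x)\mapsto\rho_t(x)$ of (1) is almost surely continuous on $[0,T)\times\Omega$.*

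As in the deterministic problem, $\rho_0$ may differ from $m_0$.

*Proof.* By Proposition 3.1 it is enough to exclude jumps in $(0,T)$. Suppose that they occur with positive probability. For some $\ell_0>0$, the stopping time
$$\tau:=\inf\{t\in(0,T):\|\rho_t-\rho_{t-}\|_\infty>\ell_0\}\qquad(\inf\emptyset=T)$$
then satisfies $\mathbb P(\tau<T)>0$. On this event the infimum is attained and $\tau>0$. We write $A_t$ for $A_t(\rho)$.

STEP 1. *Delaying the jump.* On an event $E\in\mathcal F_\tau$ contained in $\{\tau+h<T\}$, replace $\rho$ by $\rho_{\tau-}$ during $[\tau,\tau+h)$. By the triangle inequality, the moving cost decreases by at least $\lambda(e^{-r\tau}-e^{-r(\tau+h)})\|\rho_\tau-\rho_{\tau-}\|_1$. Therefore
$$\mathbb E\Big[\mathbf 1_E\int_\tau^{\tau+h}\big(F_s(\rho_{\tau-})-F_s(\rho_s)-r\lambda\|\rho_\tau-\rho_{\tau-}\|_1\big)d\mu\Big]\ge0 .$$
Dividing by $h$ and letting $h\to0$, we get
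$$F_\tau(\rho_\tau)+r\lambda\|\rho_\tau-\rho_{\tau-}\|_1\le F_\tau(\rho_{\tau-})\quad\text{a.s. on }\{\tau<T\}.\tag{9}$$

STEP 2. *A profitable part of the jump.* Choose a point $(U,q^-,q^+)\in C(\Omega)\times\mathcal C\times\mathcal C$ in the support of the law of $(V_\tau,\rho_{\tau-},\rho_\tau)$ on $\{\tau<T\}$. Then $g:=q^+-q^-$ is nonzero, and this triple satisfies (9). The function $s\mapsto F_U(q^-+sg)+r\lambda s\|g\|_1$ is strictly convex, and its value at $1$ is at most its value at $0$. Its value at $1/2$ is thus less than $F_U(q^-)$.

For small $\varepsilon>0$, put $I_\pm=\int_{\{\pm g>\varepsilon\}}|g|\,dx$ and
$$w:=\frac{\min(I_+,I_-)}2\,\Big(\frac{\mathbf 1_{\{g>\varepsilon\}}}{I_+}+\frac{\mathbf 1_{\{g<-\varepsilon\}}}{I_-}\Big)\,g .$$
This function has zero mean, lies between $0$ and $g/2$, and tends uniformly to $g/2$ as $\varepsilon\to0$. Fix $\varepsilon<\|g\|_\infty$ so small that $F_U(q^-+w)+r\lambda\|w\|_1<F_U(q^-)$.

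Let $m,m'\in\mathcal C$ satisfy $\|m-q^-\|_\infty\le\varepsilon/4$ and $\|m'-q^+\|_\infty\le\varepsilon/4$. Where $g>\varepsilon$ we have $m'-m\ge g/2\ge w\ge0$, and symmetrically where $g<-\varepsilon$. Elsewhere $w=0$. So $m+w$ lies pointwise between $m$ and $m'$. It is therefore a probability density, and
$$\|w\|_1+\|m'-m-w\|_1=\|m'-m\|_1.\tag{10}$$
This is the property of $L^1$ that we need: the move $w$ can be made without any detour, before the exact destination is known.

By continuity, there are $b>0$ and $\ell\in(0,\varepsilon/12]$ such that
$$F_{U'}(m+w)+r\lambda\|w\|_1-F_{U'}(\tilde m)\le-b\tag{11}$$
whenever $\|U'-U\|_\infty\le\ell$ and $m,\tilde m\in\mathcal C$ are within uniform distance $\ell$ of $q^-$. By compactness, there is $\alpha>0$ such that two elements of $\mathcal C$ within $L^1$ distance $\alpha$ are within uniform distance $\ell$.

For rationals $0<s_0<s_1<s_2<T$, put $\beta=\lambda e^{-rs_2}\alpha/2$. Let $G\in\mathcal F_\tau$ be the event on which

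- $s_0<\tau<s_1$ and $\|\rho_\tau-q^+\|_\infty\le\ell$;
- $\|V_s-U\|_\infty\le\ell$ and $\|\rho_s-q^-\|_\infty\le\ell$ for all $s\in[s_0,\tau)$;
- $\mathbb E_\tau[A_{s_2}-A_\tau]\le\beta$.

We can choose the three rationals so that $\mathbb P(G)>0$. Indeed, with positive probability each component of $(V_\tau,\rho_{\tau-},\rho_\tau)$ is at distance less than $\ell$ from the corresponding component of $(U,q^-,q^+)$. Moreover, $\mathbb E_\tau[A_{(\tau+1/n)\wedge T}-A_\tau]\to0$ almost surely. On this event, the conditions hold for all rationals $s_0<\tau<s_1<s_2$ close enough to $\tau$, and there are only countably many choices.

All these objects are now fixed, and constants may depend on them.

STEP 3. *After the jump, the curve is very unlikely to move quickly.* Choose $\varphi:\mathcal C\to[0,1]$, Lipschitz for the $L^2$ norm, with
$$\varphi(m)=0\ \text{ if }\|m-q^+\|_\infty\le2\ell,\qquad\varphi(m)=1\ \text{ if }\|m-q^+\|_\infty\ge3\ell .$$
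This is possible because these two sets are disjoint and compact in $L^2$.

Apply Proposition 4.1(ii) with $\zeta=1$ on $[0,(s_1+s_2)/2]$ and $\zeta=0$ after $s_2$. Let $\theta\le(s_2-s_1)/2$. On $G$ we have $M_\tau\le A_\tau+\beta$ and $M_{\tau+\theta}\ge A_{\tau+\theta}$. The exponential inequality for continuous martingales gives, on $G$,
$$\mathbb P_\tau(A_{\tau+\theta}-A_\tau>2\beta)\le\mathbb P_\tau(M_{\tau+\theta}-M_\tau>\beta)\le e^{-c/\theta}$$
with $c>0$. If $A_{\tau+\theta}-A_\tau\le2\beta$, then $\|\rho_s-\rho_\tau\|_1\le\alpha$ on $[\tau,\tau+\theta]$, so $\varphi(\rho_s)=0$ there. Hence
$$\mathbb E_\tau\int_\tau^{\tau+\theta}\varphi(\rho_s)^2ds\le\theta e^{-c/\theta}\quad\text{on }G.\tag{12}$$

STEP 4. *Choice of a time scale.* Let $\epsilon_0\in(0,1/4]$, to be chosen in Step 6. For rational $t\in[s_0,s_1)$ and $\delta$ an integer power of $2$, let $B(t,\delta)\in\mathcal F_t$ be the event on which
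$$t<\tau,\quad\|\rho_t-q^-\|_\infty\le\ell,\quad\mathbb P_t(G^c)\le\epsilon_0,\quad\mathbb P_t(\tau\le t+\delta)\ge\tfrac12,\quad\mathbb P_t(\tau>t+\tfrac\delta2)\ge\tfrac12 .$$
We claim that almost every outcome in $G$ belongs to such events with $\delta$ arbitrarily small.

On $\{t<\tau\}$ we have $\mathbb P_t(\tau\le t+\delta)\to0$ as $\delta\to0$. Now fix an outcome in $G$, outside a null set, and let $t\uparrow\tau$ along the rationals. Since martingales are continuous and $G\in\mathcal F_\tau$, we have $\mathbb P_t(G)\to1$. For the same reason, $\mathbb P_t(\tau<u)\to1$ for every rational $u$ larger than the realized value of $\tau$. Thus the smallest power of $2$ with $\mathbb P_t(\tau\le t+\delta)\ge1/2$ is eventually well defined, and it tends to $0$. This proves the claim.

To reach a contradiction, it remains to choose $\epsilon_0$ so that $\mathbb P(B(t,\delta))=0$ for all small $\delta$, uniformly in $t$.

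STEP 5. *Higher integrability of the waiting time.* Let $\Lambda$ be given by Proposition 4.1(i) for $\varphi$ and $\bar t=s_2$. Set $p=1+1/\Lambda$, fix $\kappa\in(0,1)$ with $p(1-\kappa)>1$, and put $\theta=\delta^\kappa$. For small $\delta$,
$$\delta\le\theta\le(s_2-s_1)/2,\qquad\theta e^{-c/\theta}\le\delta .$$
Take the processes $N,\Theta$ corresponding to $u=t+\theta$. We work on $B=B(t,\delta)$.

The event $G\cap\{\tau\le t+\delta\}$ has $\mathbb P_t$-probability at least $1/4$. On it, (12) gives $\Theta_\tau\le\delta$, and so $N_\tau-N_t\le2\delta-\Theta_t$. On the other hand, $\Theta$ is a supermartingale, so
$$\mathbb E_t\big(N_{\tau\wedge(t+\delta)}-N_t\big)^2\le\Lambda\,\mathbb E_t\int_t^{t+\delta}\Theta_s\,ds\le\Lambda\delta\,\Theta_t .$$
Therefore $(\Theta_t-2\delta)_+^2\le4\Lambda\delta\,\Theta_t$, which implies
$$\Theta_t\le4(1+\Lambda)\delta.\tag{13}$$

Define the stopping time
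$$\sigma:=\inf\{s\ge t:\|\rho_s-q^+\|_\infty<3\ell\}\wedge(t+\theta).$$
On $[t,\sigma)$ we have $\varphi(\rho_s)=1$. There, the bounded positive process $R_s:=\Theta_s+(s-t)/2+\delta$ satisfies
$$dR_s=dN_s-\tfrac12\,ds,\qquad d\langle R\rangle_s\le\Lambda R_s\,ds .$$
We argue as for a squared Bessel process of negative dimension. By Itô's formula, the drift of $R^p$ is at most $\frac p2R^{p-1}\big((p-1)\Lambda-1\big)=0$. Hence $\mathbb E_tR_\sigma^p\le R_t^p$. With (13) and Markov's inequality, this gives
$$\mathbb E_t(\sigma-t)^p\le C\delta^p,\qquad\mathbb P_t(\sigma=t+\theta)\le C\delta^{p(1-\kappa)}.\tag{14}$$
The constants do not depend on $t$, $\delta$ or $\epsilon_0$.

STEP 6. *Anticipating the jump.* On $B$, replace $\rho$ by the constant density $\rho_t+w$ during $[t,\sigma)$. The new curve is admissible. Its moving cost exceeds that of $\rho$ by at most
$$\lambda e^{-rt}\|w\|_1+\lambda e^{-r\sigma}\big(\|\rho_\sigma-\rho_t-w\|_1-\|\rho_\sigma-\rho_t\|_1\big).$$
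If $\sigma<t+\theta$, then $\|\rho_\sigma-q^+\|_\infty\le3\ell\le\varepsilon/4$, and by (10) the parenthesis equals $-\|w\|_1$. In all cases it is at most $\|w\|_1$. Optimality of $\rho$ therefore gives $\mathbb E[\mathbf 1_B\,\Xi]\ge0$, where
$$\Xi:=\int_t^\sigma\big(F_s(\rho_t+w)+r\lambda\|w\|_1-F_s(\rho_s)\big)d\mu(s)+2\lambda\|w\|_1\mathbf 1_{\{\sigma=t+\theta\}} .$$

The integrand is bounded by a constant. On $G\cap B$ we have $\sigma=\tau\wedge(t+\theta)$, because $\|g\|_\infty>12\ell$, and by (11) the integrand is at most $-b$. On $B$, the event $G\cap\{\tau>t+\delta/2\}$ has $\mathbb P_t$-probability at least $1/4$. Using (14), and Hölder's inequality for the contribution of $G^c$, we find
$$\mathbb E_t\,\Xi\le-\frac{b\,e^{-rs_2}}8\,\delta+C\epsilon_0^{1-1/p}\,\delta+C\delta^{p(1-\kappa)}\quad\text{on }B.$$
Choose $\epsilon_0$ small. Since $p(1-\kappa)>1$, the right side is then negative for all small $\delta$. Thus $\mathbb P(B)=0$, which contradicts Step 4 and $\mathbb P(G)>0$. $\square$

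## 6. Equilibria of the game

We now return to the agents. The passage from a minimizer to an equilibrium follows the usual scheme for variational games [16, 9]. The additional point is that agents must not anticipate the noise.

A path $\gamma$ consists of an initial point $\gamma_{0-}\in\Omega$ and a measurable map $[0,T)\to\Omega$, identified up to null sets. Paths form a Polish space for the distance $d(\gamma_{0-},\gamma'_{0-})+\int d(\gamma_t,\gamma'_t)\,d\mu$. If $\gamma$ has a right-continuous, locally piecewise constant representative, let $S(\gamma)$ be the sum of $e^{-rt}$ over its jump times $t\ge0$. Otherwise set $S(\gamma)=\infty$. Extracting convergent jump times and positions shows that the sublevel sets of $S$ are compact.

A *strategy* is a random probability measure $Q$ on paths with the following properties: $\gamma_{0-}$ has law $m_0$; $\mathbb EQ(S)<\infty$; and, for each $t$, the law under $Q$ of $(\gamma_{0-},\gamma|_{[0,t)})$ is $\mathcal F_t$-measurable. Its cost for a rent $P$ is
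$$\mathrm{Cost}_P(Q):=\mathbb E\int\Big(2\lambda S(\gamma)+\int_0^TP_t(\gamma_t)\,d\mu\Big)dQ(\gamma).$$
An *equilibrium* is a strategy whose time marginals have densities $m_t\in C(\Omega)$, bounded by a constant, and which minimizes $\mathrm{Cost}_P$ among all strategies for $P=V+f'(m)$.

**Theorem 6.1.** *Under (A1) and (A2), an equilibrium exists, and every equilibrium has marginals $\rho$. If (A3) also holds, the equilibrium rent is almost surely continuous on $[0,T)\times\Omega$, and every equilibrium $Q$ satisfies, almost surely,*
$$Q(\gamma\text{ jumps at time }t)=0\qquad\text{for all }t\in(0,T).$$

*Proof.* For a strategy $Q$, let $\nu_Q(I)$ be the mean number of jumps in $I$ under $Q$. The marginals $m$ of $Q$ are adapted and right-continuous in total variation. They satisfy
$$|\dot m|\le2\nu_Q,\qquad\text{hence}\qquad A_T(m)\le2\lambda Q(S).\tag{15}$$

STEP 1. *Construction.* Take the grid $t_i=i2^{-n}$, with $\rho_{t_{-1}}=m_0$. At time $t_i$, let an agent at $x$ stay with probability $\min(1,\rho_{t_i}(x)/\rho_{t_{i-1}}(x))$. Otherwise she moves to a point drawn with density proportional to $(\rho_{t_i}-\rho_{t_{i-1}})_+$. This defines a strategy $Q^n$ with marginal $\rho_{t_i}$ on $[t_i,t_{i+1})$, and $2\lambda Q^n(S)\le A_T(\rho)$.

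The mean measures $\mathbb EQ^n$ are therefore tight. By Prokhorov's theorem for Young measures [1], there is a random probability measure $Q$ such that, along a subsequence, $Q^n(\psi)\to Q(\psi)$ weakly in $L^2(\mathbb P)$ for every bounded continuous $\psi$. The space $L^2(\mathcal F_t)$ is weakly closed and $S$ is lower semicontinuous. So $Q$ is a strategy and $2\lambda\,\mathbb EQ(S)\le\mathbb EA_T(\rho)$.

Testing with $\psi(\gamma)=\int\phi(t,\gamma_t)\,d\mu$, for bounded continuous $\phi$, shows that $Q$ has marginal $\rho_t$ for a.e. $t$. By right-continuity this holds for all $t$. Together with (15),
$$2\lambda\,\mathbb EQ(S)=\mathbb EA_T(\rho).\tag{16}$$

STEP 2. *Optimality.* Let $P=V+f'(\rho)$. Suppose first that a strategy $Q'$ has uniformly bounded marginal densities $m$. From $J(\rho+s(m-\rho))\ge J(\rho)$ and the convexity of $A_T$, letting $s\to0$, we get
$$\mathbb E\Big[A_T(m)+\int\langle P_t,m_t\rangle\,d\mu\Big]\ge\mathbb E\Big[A_T(\rho)+\int\langle P_t,\rho_t\rangle\,d\mu\Big].$$
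By (15) and (16), $\mathrm{Cost}_P(Q')\ge\mathrm{Cost}_P(Q)$.

For a general $Q'$, cover $\Omega$ by finitely many open balls $B_j$ of radius $\varepsilon$, and choose a Borel map $j(\cdot)$ with $x\in B_{j(x)}$. Each agent privately draws a uniform point $y_j$ in each $B_j$. From her first jump on, she occupies $y_{j(\gamma_t)}$ instead of $\gamma_t$. This creates no new jump and gives uniformly bounded marginal densities. Since $P$ has a deterministic modulus of continuity in space, the rent paid changes by $o(1)$ as $\varepsilon\to0$. Thus $Q$ is an equilibrium.

STEP 3. *Uniqueness and simultaneous moves.* Let $Q'$ be an equilibrium, with marginals $m$ and rent $P'$. Convexity of $F_t$, (15) and (16) give
$$J(\rho)-J(m)\ge\mathrm{Cost}_{P'}(Q)-\mathrm{Cost}_{P'}(Q')\ge0 .$$
Hence $m=\rho$. The two strategies then have equal costs, so (16) also holds for $Q'$. This forces $2\nu_{Q'}=|\dot\rho|$ almost surely. Under (A3), Theorem 5.1 shows that this measure has no atom in $(0,T)$, and that $P$ is continuous. $\square$

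## 7. Two counterexamples

In this section $W$ is one-dimensional, $r=0$, $f(m)=m^2/2$ and $m_0=1$.

### 7.1. Information arriving slightly too fast

**Proposition 7.1.** *There are data satisfying (A1) and (A2), with $\Omega$ made of two points and $T<\infty$, such that:*

- *$V$ is $C^\infty$ in time, with deterministic bounds on all its derivatives;*
- *(A3) holds with $t'-t$ replaced on the right by $(t'-t)(1+|\log(t'-t)|)^6$;*
- *the solution of (1) jumps at time $1$ with positive probability.*

*Proof.* Give each point mass $1/2$. Write $\rho=(1+\gamma,1-\gamma)$ and $V=(v,-v)$. Up to a constant, the problem is to minimize
$$\mathbb E\Big[\lambda\,TV(\gamma)+\int_0^T\big(\tfrac12\gamma_t^2+v_t\gamma_t\big)dt\Big],\qquad|\gamma|\le1,\quad\gamma_{0-}=0 .$$
Take $\lambda=100$, $T=201$ and $v_t=-1+\chi\,\psi(t)$. Here $\psi:[0,T]\to[0,1]$ is smooth, vanishes on $[0,2]$ and equals $1$ on $[3,T]$. The variable $\chi\in[0,1]$ will be $\mathcal F_2$-measurable. So the first site is attractive, but it loses its advantage if $\chi=1$.

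STEP 1. *Definition of $\chi$.* For $n\ge1$, consider the intervals of length $2^{-n}$
$$I_n=[1-2^{1-n},1-2^{-n}],\qquad I'_n=[1+2^{-n},1+2^{1-n}].$$
Apply the standard normal distribution function to the normalized increments of $W$ on $I_n$ and $I'_n$. This gives independent uniform variables $U_n,U'_n$. Put
$$\varepsilon_n=(n+4)^{-2},\qquad\pi_n=\tfrac1{16}(n+4)^2\,2^{-n},\qquad d_n=\pi_n/\pi_{n-1}\in\big(\tfrac12,\tfrac{25}{32}\big],$$
so that $\pi_0=1$. Let $H_{d,\varepsilon}$ equal $1$ on $[0,d]$, vanish on $[d+\varepsilon,1]$, and be affine in between. Define
$$a_n=H_{d_n,\varepsilon_n}(U'_n),\qquad b_n=H_{\varepsilon_n,\varepsilon_n}(U_n),\qquad\chi=\sup_n\,b_n\,a_1\cdots a_n .$$
Since $\mathbb P(b_n\neq0)=2\varepsilon_n$ is summable, almost surely only finitely many $b_n$ are nonzero. The event $E=\{b_n=0\text{ for all }n\}\in\mathcal F_1$ has positive probability.

STEP 2. *Dependence on the noise.* Let $h=t'-t$. Split $(t,t')\cap(0,2)$ into its intersections with the intervals $I_n$ and $I'_n$. We apply the Efron–Stein inequality [10] conditionally on $\mathcal G_{t,t'}$. It bounds $\mathbb E_t|\chi-\mathbb E[\chi\mid\mathcal G_{t,t'}]|^2$ by the sum, over these pieces, of $\mathbb E_t|\chi-\chi'|^2$, where $\chi'$ is obtained by resampling the noise on one piece.

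Consider a piece of length $l$ in $I_n$ or $I'_n$. Resampling it changes $b_n$ or $a_n$ by at most $2^{n/2}\varepsilon_n^{-1}|Z|$, where $Z$ is a centered Gaussian of variance $2l$, independent of $\mathcal F_t$. The change in $\chi$ is at most this quantity times $a_1\cdots a_{n-1}$. This product depends only on later increments, and
$$\mathbb E(a_1\cdots a_{n-1})^2\le\prod_{j<n}(d_j+\varepsilon_j)\le C\pi_n .$$
The piece therefore contributes at most $C2^n\varepsilon_n^{-2}\pi_n\,l\le C(n+4)^6\,l$. The lengths add up to at most $h$, and those of index $n$ are at most $2^{-n}$. Splitting the sum at $n=|\log_2h|$ gives the bound $Ch(1+|\log h|)^6$.

STEP 3. *Waiting is cheap.* Let $n_0=\min\{n:b_n=1\}$, which is $\mathcal F_1$-measurable. If $n_0=\infty$, then $\chi<1$, and we set $\sigma=1$. Otherwise, $\chi=1$ exactly when $a_1=\dots=a_{n_0}=1$, so that $\mathbb P_1(\chi=1)=\pi_{n_0}$.

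In the latter case, observe $a_{n_0},a_{n_0-1},\dots,a_1$ in this order, reading $a_j$ at time $1+2^{1-j}$. Let $\sigma$ be the time at which we first read a value less than $1$, or $\sigma=2$ if there is none. Then $\sigma$ is a stopping time and $\{\chi=1\}\in\mathcal F_\sigma$. On $\{n_0<\infty\}$,
$$\mathbb E_1[\sigma-1]\le\sum_{j=1}^{n_0}2^{1-j}\frac{\pi_{n_0}}{\pi_j}\le32\,\pi_{n_0}\sum_{j\ge1}(j+4)^{-2}\le8\,\mathbb P_1(\chi=1).$$

For $t<1$, choose $n$ with $2^{1-n}\le1-t<2^{2-n}$. The interval $I_n$ lies after $t$, so
$$\mathbb P_t(\chi=1)\ge\varepsilon_n\pi_n=2^{-n}/16\ge(1-t)/64 .$$
By continuity this holds simultaneously for all $t<1$. Consequently, for every stopping time $\tau$,
$$0<\mathbb E_\tau[\sigma-\tau]\le72\,\mathbb P_\tau(\chi=1)\quad\text{on }\{\tau<1\}.\tag{17}$$

STEP 4. *Nobody moves before time $1$.* Let $\gamma$ be optimal. Since $v\le0$, comparison with $\gamma_+$ gives $\gamma\ge0$. Put $\tau_y=\inf\{t:\gamma_t>y\}$. Let $\sigma'=\sigma$ if $\chi<1$, and $\sigma'=T$ if $\chi=1$. Consider
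$$\tilde\gamma_t:=\int_0^1\mathbf 1_{\{\gamma_t>y\}}\big(1-\mathbf 1_{\{\tau_y<1,\ t<\sigma'\}}\big)\,dy .$$
This curve equals $0$ on $[0,1)$, equals $(\gamma_t-\sup_{s<1}\gamma_s)_+$ on $[1,\sigma')$, and equals $\gamma_t$ afterwards. So it is admissible, and $0\le\tilde\gamma\le\gamma$.

For each $y$, the integrand switches no more often than $\mathbf 1_{\{\gamma_t>y\}}$. It saves at least one switch if $\tau_y<1$ and $\chi=1$. Also, $\int_{\tau_y}^{\sigma'}|v_t|\,dt\le\sigma-\tau_y+\mathbf 1_{\{\chi=1\}}$ when $\tau_y<1$. The coarea formula and the optimality of $\gamma$ give
$$0\le\int_0^1\mathbb E\Big[\mathbf 1_{\{\tau_y<1\}}\big(\sigma-\tau_y-99\cdot\mathbf 1_{\{\chi=1\}}\big)\Big]dy .$$
By (17), $\mathbb P(\tau_y<1)=0$ for a.e. $y$. Hence $\gamma=0$ on $[0,1)$.

On $E$ we have $v\equiv-1$, and this is known at time $1$. If $z=\sup\gamma\le1$, the remaining cost is at least $100z+200(z^2/2-z)$, with equality only if $\gamma\equiv z$ on $[1,T)$. The minimum is at $z=1/2$. Thus $\gamma$ jumps from $0$ to $1/2$ at time $1$ on $E$. $\square$

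### 7.2. Paying for the distance

If an agent pays the length of each move, the $L^1$ length in (1) is replaced by the length for the Wasserstein distance $W_1$, and curves are required to have bounded variation for this distance.

**Proposition 7.2.** *Let $\Omega$ be the closed unit disc with normalized Lebesgue measure, and let $\lambda=1$, $T=2$. Put*
$$u_t=(\cos W_{t\wedge1},\sin W_{t\wedge1}),\qquad v_t=-\big(\tfrac12+2(t-1)_+\big)u_t,\qquad V_t(x)=v_t\cdot x .$$
*Then (A1)–(A3) hold, but the unique minimizer for the $W_1$ length is*
$$\rho_t(x)=1+\gamma_t\cdot x,\qquad\gamma_t=\tfrac12u_1\mathbf 1_{\{t\ge1\}},$$
*which almost surely jumps at time $1$. Likewise, $\gamma$ is the unique minimizer of $\mathbb E\big[TV(\gamma)+\frac12\int_0^2|\gamma_t+v_t|^2dt\big]$ among adapted curves in the Euclidean plane with $\gamma_{0-}=0$.*

*Proof.* The assumptions follow from Example 2.1(a). Put $Y_t=(1-(t-1)_+^2)\,u_t$. By Itô's formula, $Y$ has drift $\gamma+v$. Since $Y_2=0$,
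$$Y_t=-\mathbb E_t\int_t^2(\gamma_s+v_s)\,ds,\qquad|Y_t|\le1,\qquad Y_1=u_1 .$$

Let $\eta$ be a competitor of finite cost, with barycenter $z_t=\int x\,\eta_t(x)\,dx$. Then $z_{0-}=0$ and $|z_t-z_s|\le W_1(\eta_t,\eta_s)$. Integration by parts gives
$$\mathbb E\int_0^2(\gamma_s+v_s)\cdot z_s\,ds=-\mathbb E\int_{[0,2)}Y_t\cdot dz_t\ge-\mathbb E\,\mathrm{Length}_{W_1}(\eta).\tag{18}$$

Equality holds for $\eta=\rho$. Indeed, reflection across the line $u_1^\perp$ sends $(\rho_1-1)_-$ onto $(\rho_1-1)_+$ and moves all this mass in the direction $u_1$. Its cost is therefore $\int(u_1\cdot x)(\rho_1-1)\,dx$.

If $\bar z$ is the barycenter of $\rho$, then
$$F_s(\eta_s)-F_s(\rho_s)=(\gamma_s+v_s)\cdot(z_s-\bar z_s)+\tfrac12\|\eta_s-\rho_s\|^2 .$$
Together with (18), this proves that $\rho$ is the unique minimizer.

For the Euclidean problem, (18) holds for any competitor $z$, with $TV(z)$ in place of the length, and it is an equality for $z=\gamma$. Expanding the square concludes the proof in the same way. $\square$

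The Euclidean problem serves in [8, Section 2] as a simpler model for the $L^1$ problem, and without noise both have Lipschitz solutions. Under (A3), Theorem 5.1 and Proposition 7.2 show that they behave differently.

## References

[1] E. J. Balder, Lectures on Young measure theory and its applications in economics, *Rend. Istit. Mat. Univ. Trieste* 31, suppl. 1 (2000).

[2] V. E. Beneš, L. A. Shepp and H. S. Witsenhausen, Some solvable stochastic control problems, *Stochastics* 4 (1980), 39–83.

[3] C. Bertucci, Fokker–Planck equations of jumping particles and mean field games of impulse control, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 37 (2020), 1211–1244.

[4] P. Cardaliaguet and P. E. Souganidis, On first order mean field game systems with a common noise, *Ann. Appl. Probab.* 32 (2022).

[5] R. Carmona, F. Delarue and D. Lacker, Mean field games with common noise, *Ann. Probab.* 44 (2016), 3740–3803.

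[6] X. Chen and S. Qian, Regularity of concave singular control value functions, arXiv:2609.23028.

[7] J. Dianetti and G. Ferrari, Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls, arXiv:2103.08487.

[8] A. Dumas and F. Santambrogio, Optimal trajectories in $L^1$ and under $L^1$ penalizations, *C. R. Math.* 362 (2024).

[9] A. Dumas and F. Santambrogio, Deterministic mean field games with jumps and mixed variational structure, *ESAIM Control Optim. Calc. Var.* 31 (2025), article 38.

[10] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9 (1981), 586–596.

[11] S. Federico, G. Ferrari, F. Riedel and M. Röckner, On a class of infinite-dimensional singular stochastic control problems, *SIAM J. Control Optim.* 59 (2021).

[12] S. Federico, G. Ferrari, F. Riedel and M. Röckner, Variational inequalities and smooth-fit principle for singular stochastic control problems in Hilbert spaces, arXiv:2406.07242.

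[13] M. Huang, R. P. Malhamé and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle, *Commun. Inf. Syst.* 6 (2006), 221–252.

[14] Ł. Kruk, Optimal policies for $n$-dimensional singular stochastic control problems. Part I: The Skorokhod problem, *SIAM J. Control Optim.* 38 (2000), 1603–1622.

[15] J.-M. Lasry and P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007), 229–260.

[16] F. Santambrogio, Lecture notes on variational mean field games, in *Mean Field Games (Cetraro, 2019)*, Springer, 2020.

[17] H. M. Soner and S. E. Shreve, Regularity of the value function for a two-dimensional singular stochastic control problem, *SIAM J. Control Optim.* 27 (1989), 876–907.
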